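# A Sharp Threshold for Bad Local Maxima in Mutual Information Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2012) design a $d$-dimensional linear projection by gradient ascent on the mutual information between the projected signal and the class label. We determine how much information can be lost at a local maximum. Consider subexponentially many equiprobable Gaussian classes with a common covariance, whose squared Mahalanobis distances are at most $e^{\kappa d/2}$. As $d\to\infty$, the worst ratio of a local maximum to the global maximum over orthonormal projections tends to $(1+\sqrt{1-\kappa})/2$ if $\kappa<1$, and to $0$ if $\kappa>1$. Under a power constraint, with measurement noise as the only within-class variation, the limits are $1$ and $0$. The guarantees hold at all second-order stationary points and in every ambient dimension. The matching examples have polynomially many classes.

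## 1. Introduction

Mutual information (MI) is a natural criterion for supervised dimensionality reduction, because it controls the Bayes error. Early methods optimized surrogates for it (Torkkola, 2003; Nenadic, 2007). Chen et al. (2012) used the gradient formula of Palomar & Verdú (2006) to run gradient ascent on the Shannon MI itself. They considered an orthonormality constraint and a relaxed power constraint, and they noted that the ascent may end at a local optimum.

This leaves open what such a method can guarantee. When the classes share a covariance, the MI is a concave function of the Gram matrix of the whitened projection. However, dimensionality reduction limits the rank of that matrix, so the problem remains nonconvex. Sharp bounds on rank-limited local maxima are known for linear objectives and under restricted isometry assumptions (see Section 5). Neither theory covers the MI, whose curvature varies over exponentially many scales.

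In this paper we find the exact asymptotic guarantee for the model underlying Linear Discriminant Analysis. It is governed by the peak signal-to-noise ratio $S$, and it is discontinuous at $S=e^{d/2}$, or about 2.17 dB per projection. Below this threshold, every local maximum asymptotically keeps more than half of the optimal information. Above it, a local maximum can keep almost none, even when only one dimension is discarded.

The threshold has a simple origin. Two classes at projected distance $r$ overlap by about $e^{-r^2/8}$. Their contribution to the curvature, summed over the $d$ output directions, is roughly proportional to $d-r^2/4$. It turns negative at $r^2=4d$, where the overlap is $e^{-d/2}$. So small an overlap matters only if the two classes are very far apart in a discarded direction.

## 2. Main Result

The label $C$ takes $M\ge2$ values, with probabilities $w_m\geq w_{\min}>0$. Given $C=m$, the signal is $X\sim\mathcal N(\mu_m,\Omega)$ in $\mathbb R^p$. We observe
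$$Y=\Phi X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_d),\qquad d<p .$$
The two design problems of Chen et al. (2012) are
$$\max_\Phi\ I(C;Y)\quad\text{s.t.}\quad\Phi\Phi^\top=I_d, \tag{O}$$
$$\max_\Phi\ I(C;Y)\quad\text{s.t.}\quad\operatorname{tr}\Phi\Phi^\top=d. \tag{P}$$
In (O) we allow any $\Omega\succeq0$. In (P) we always take $\Omega=0$, which is the finite-constellation model of communications. Define
$$S=\max_{m,l}\ (\mu_m-\mu_l)^\top(\Omega+\sigma^2I)^{-1}(\mu_m-\mu_l),$$
and assume $S>0$. Logarithms are natural, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm.

A feasible $\Phi$ is a *second-order point* if, along every smooth feasible curve through it, the objective has zero first derivative and nonpositive second derivative. Every local maximum is such a point.

Both problems can be normalized. In (O), put $K=\Omega+\sigma^2I$. Then $(\Phi K\Phi^\top)^{-1/2}Y$ is an orthonormal projection of $K^{-1/2}\mu_C$ plus standard Gaussian noise. The objective depends only on the row space, and the new row space is the image of the old one under $K^{1/2}$. This map is a diffeomorphism of the Grassmannian, so it preserves second-order points. In (P), we divide by $\sigma$. We may therefore assume
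$$X=\mu_C,\qquad Y=\Phi X+N,\qquad N\sim\mathcal N(0,I_d),\qquad S=\max_{m,l}|\mu_m-\mu_l|^2 .$$

The MI is now a function $F(Q)$ of $Q=\Phi^\top\Phi$. Let $\Sigma_Y=\operatorname{Cov}(X\mid Y)$, and let $\Sigma=\mathbb E\Sigma_Y$ be the MMSE matrix. We use the following known result.

**Theorem 1.** *(Palomar & Verdú, 2006; Payaró & Palomar, 2009; Reeves et al., 2018) On the positive semidefinite cone,*
$$F(Q+\Delta)=F(Q)+\tfrac12\operatorname{tr}\Sigma\Delta-\tfrac14\mathbb E\operatorname{tr}(\Sigma_Y\Delta\Sigma_Y\Delta)+o(|\Delta|^2), \tag{1}$$
$$F(Q+\Delta)\le F(Q)+\tfrac12\operatorname{tr}\Sigma\Delta. \tag{2}$$

Singular $Q$ causes no difficulty here. Since $X$ is bounded, the first two derivatives are continuous up to the boundary of the cone, and Taylor's formula with integral remainder extends to it.

Fix any sequence $M_d\ge d^5$ with $\log M_d=o(d)$. Let $\varrho^{\rm O}_d(\kappa)$ be the infimum of the ratio of a local maximum of (O) to its global maximum. The infimum is over all $p>d$ and all models with at most $M_d$ equiprobable classes and $S\le e^{\kappa d/2}$. Define $\varrho^{\rm P}_d(\kappa)$ likewise for (P).

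**Theorem 2.** *For $\kappa\geq 0$ with $\kappa\ne1$,*
$$\lim_{d\to\infty}\varrho_d^{\rm O}(\kappa)=\begin{cases}\dfrac{1+\sqrt{1-\kappa}}2,&\kappa<1,\\[1ex]0,&\kappa>1,\end{cases}\qquad\quad\lim_{d\to\infty}\varrho_d^{\rm P}(\kappa)=\begin{cases}1,&\kappa<1,\\0,&\kappa>1.\end{cases}$$

*Proof.* All ratios lie in $[0,1]$. The remaining lower bounds follow from Theorem 3, since $\log(dM_d)=o(d)$. The remaining upper bounds follow from Theorem 4. □

Below the threshold, Theorem 2 gives a global guarantee for any algorithm that reaches a local maximum. It also shows that local optimality alone implies nothing better, on either side of the threshold.

## 3. Theoretical Analysis

Fix a feasible $\Phi$ and write $F=F(Q)$. Let $Q^\star$ be a global maximizer, with value $F^\star$. With $\varphi$ the standard Gaussian density, put
$$x_m=\Phi\mu_m,\quad r_{ml}=|x_m-x_l|,\quad f_m(y)=w_m\varphi(y-x_m),\quad f=\sum_m f_m,\quad q_{ml}=\int\frac{f_mf_l}{f}.$$
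If $C'$ is a fresh sample from the posterior of $C$ given $Y$, then $q_{ml}=\mathbb P(C=m,C'=l)$.

For a pair $m\ne l$, let $z=y-(x_m+x_l)/2$, and let $\nu_{ml}$ be the probability density $f_mf_l/(q_{ml}f)$. Since $f\ge2\sqrt{f_mf_l}$,
$$\frac{f_mf_l}f\le\tfrac12\sqrt{w_mw_l}\,e^{-r_{ml}^2/8}\varphi(z),\qquad q_{ml}\le\tfrac12\sqrt{w_mw_l}\,e^{-r_{ml}^2/8}. \tag{3}$$

For a unit vector $v\in\mathbb R^p$, define $h_m=v^\top\mu_m$, $\mathcal E_{ml}=q_{ml}(h_m-h_l)^2$, and
$$\lambda_v=v^\top\Sigma v=\sum_{m<l}\mathcal E_{ml},\qquad B_v=\mathbb E\big[(v^\top\Sigma_Yv)\,\Phi\Sigma_Y\Phi^\top+\Phi\Sigma_Yvv^\top\Sigma_Y\Phi^\top\big]\succeq0 .$$
We first express the curvature as a sum over pairs of classes.

**Lemma 1.** *Let $\mathcal H(W)$ be the second derivative of the MI along $\Phi+tW$ at $t=0$. Put $\Delta=\Phi^\top W+W^\top\Phi$, $\xi_m=W\mu_m$ and $A_{ml}=\int\nabla f_m\nabla f_l^\top/f$. Then*
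$$\mathcal H(W)=\operatorname{tr}W\Sigma W^\top-\tfrac12\mathbb E\operatorname{tr}(\Sigma_Y\Delta\Sigma_Y\Delta)=\sum_{m,l}\xi_m^\top A_{ml}(\xi_m-\xi_l), \tag{4}$$
$$\operatorname{tr}B_v=\sum_{m<l}\mathcal E_{ml}\Big(\tfrac14r_{ml}^2+d-\mathbb E_{\nu_{ml}}|z|^2\Big). \tag{5}$$

*Proof.* The first expression in (4) follows from (1). For the second, the MI differs by a constant from the entropy of $\sum_mf_m(y-t\xi_m)$. The second derivative of this entropy is $-\int\ddot f\log f-\int\dot f^2/f$. Integration by parts turns it into
$$\sum_m\int\frac{(\xi_m^\top\nabla f_m)(\xi_m^\top\nabla f)}f-\sum_{m,l}\xi_m^\top A_{ml}\xi_l ,$$
which is the claimed sum.

For $W=ev^\top$ with $|e|=1$, (4) reads
$$\lambda_v-e^\top B_ve=\sum_{m<l}(h_m-h_l)^2\,e^\top A_{ml}e .$$
Sum over an orthonormal basis of vectors $e$, and use $\operatorname{tr}A_{ml}=q_{ml}(\mathbb E_{\nu_{ml}}|z|^2-r_{ml}^2/4)$. □

For the rest of this section, $\Phi$ is a second-order point of (O) or (P).

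**Lemma 2.** *The matrix $\Sigma$ preserves the row space and the kernel of $\Phi$. In (O), let $\gamma_1,\dots,\gamma_d$ be its eigenvalues on the row space. In (P), it acts there as a scalar $\gamma$, and we set every $\gamma_i=\gamma$. Then:*

*(a) $\sum_i\gamma_i=\operatorname{tr}\Sigma Q\le2F$.*

*(b) Every unit $v\in\ker\Phi$ satisfies $\sum_i(\lambda_v-\gamma_i)_+\le\operatorname{tr}B_v$. In (P), every unit $v\in\mathbb R^p$ satisfies $(d-1)(\lambda_v-\gamma)\le\operatorname{tr}B_v$.*

*(c) Suppose a symmetric matrix $A$ agrees with $\Sigma$ on the row space and has largest eigenvalue $a$ on the kernel. Then $\operatorname{tr}A(Q^\star-Q)\le\sum_i(a-\gamma_i)_+$.*

*Proof.* Let $e\in\mathbb R^d$ be a unit vector and $u=\Phi^\top e$. In (O), rotating $u$ toward a unit $v\in\ker\Phi$ gives
$$Q(t)=Q+t(uv^\top+vu^\top)+t^2(vv^\top-uu^\top)+O(t^3).$$
By (1), $u^\top\Sigma v=0$ and $\lambda_v-u^\top\Sigma u\le e^\top B_ve$.

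In (P), stationarity gives $\Phi\Sigma=\gamma\Phi$. If $e\perp\Phi v$, the curve $(\Phi+tev^\top)/\sqrt{1+t^2/d}$ is feasible, and (1) gives $\lambda_v-\gamma\le e^\top B_ve$.

These facts prove the first assertions. Summing over suitable orthonormal vectors $e$ and using $B_v\succeq0$ proves (b). Part (a) is (2) with $\Delta=-Q$.

For (c) in (O), both $Q$ and $Q^\star$ are projectors of rank $d$. Hence
$$\operatorname{tr}A(Q^\star-Q)=\operatorname{tr}(A-aI)(Q^\star-Q)\le\sum_i(\gamma_i-a)_+-\sum_i(\gamma_i-a)=\sum_i(a-\gamma_i)_+.$$
In (P), the trace is at most $d\max(a,\gamma)-d\gamma$. □

Small $S$ is now easy. Let $v$ be a top eigenvector of $\Sigma$ on the kernel. By (2), Lemma 2, Cauchy–Schwarz and $v^\top\Sigma_Yv\le S/4$,
$$2(F^\star-F)\le\operatorname{tr}B_v\le2\,\mathbb E\big[(v^\top\Sigma_Yv)\operatorname{tr}\Phi\Sigma_Y\Phi^\top\big]\le SF. \tag{6}$$

For larger $S$, fix $\kappa\in[0,1)$ and set
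$$n=d/w_{\min}\ge dM,\qquad\Lambda=\log n,\qquad\varepsilon=\sqrt{\Lambda/d}.$$
In Lemmas 3–5 we assume that $1/d\le S\le e^{\kappa d/2}$, and that $\varepsilon$ is below a small constant depending on $\kappa$. In particular, $d$ is large. Implied constants in this section depend only on $\kappa$.

Under these assumptions $F^\star$ is not too small. Take an orthonormal projection whose row space contains the difference of the two farthest means. The two projected class laws have total variation distance at least $1/(3\sqrt d)$. By Pinsker's inequality, the MI is at least $w_{\min}$ times the square of this distance. Thus
$$\frac1{9n}\le F^\star\le\log M,\qquad\text{and so}\qquad n^{-2}=O(\varepsilon F^\star). \tag{7}$$

The difficulty in (5) is that other classes can shield a pair and distort $\nu_{ml}$. The next lemma shows that substantial shielding requires a class that is closer to both members of the pair than they are to each other.

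**Lemma 3.** *Let $m\neq l$, $r=r_{ml}$, $r^2\le8d$ and $\tau\ge0$. If $\max(r_{mj},r_{jl})^2\ge r^2-\tau$ for every $j$, then $q_{ml}\ge n^{-4}e^{-r^2/8-\tau/4}$.*

*Proof.* Put $\rho=r/2$. Choose coordinates in which $x_m=(\rho,0)$, $x_l=(-\rho,0)$, $x_j=(t_j,u_j)$ and $z=(z_1,z')$. The hypothesis reads $(|t_j|+\rho)^2+|u_j|^2\ge4\rho^2-\tau$. Since $(|t_j|+\rho)^2\le2t_j^2+2\rho^2$,
$$\alpha_j:=\tfrac12t_j^2+\tfrac14|u_j|^2\ge\tfrac12\rho^2-\tfrac14\tau .$$

Consider the set on which $|z_1|\le1/d$ and $\langle z',u_j\rangle\le|u_j|\sqrt{2\log M}$ for all $j$. By independence and a union bound, its Gaussian measure is at least $1/(4d)$. On this set, $\langle z',u_j\rangle-|u_j|^2/4\le2\log M$. Since $|t_j|\le\alpha_j+\frac12$ and $\rho^2\le2d$, we also have
$$z_1t_j-\alpha_j\le-\Big(1-\frac1d\Big)\alpha_j+\frac1{2d}\le-\frac{\rho^2}2+\frac\tau4+\frac32 .$$
Therefore, on this set,
$$\frac f\varphi=\sum_jw_je^{\langle z,x_j\rangle-|x_j|^2/2}\le e^{3/2}M^2e^{-\rho^2/2+\tau/4}.$$
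It follows that
$$q_{ml}=w_mw_le^{-\rho^2}\int\frac{\varphi^2}f\ge\frac{w_{\min}^2}{18dM^2}\,e^{-\rho^2/2-\tau/4}.$$
The prefactor is at least $n^{-4}$. □

**Lemma 4.** *For every unit $v$,*
$$\operatorname{tr}B_v\le\sum_{m<l}\mathcal E_{ml}\min\big(\tfrac14r_{ml}^2,\ \kappa d\big)+O(\varepsilon d)\lambda_v+n^{-4}. \tag{8}$$
*Moreover, $d\lambda_v=O(F^\star)$ for unit $v\in\ker\Phi$, and for all unit $v$ in (P). Finally, $\operatorname{tr}\Sigma\le n/2$.*

*Proof.* Let $R=4\kappa d+48\Lambda\le4d$. We split the pairs in (5) into three kinds.

*Distant pairs* have $r_{ml}^2>R$. The function $e^{-s/8}(d+s/4)$ is decreasing on $s\geq0$. By (3), each such pair contributes at most $2dSe^{-R/8}\le2dn^{-6}$. Their total is at most $n^{-4}$.

*Shielded pairs* have $r_{ml}^2\le R$ and $\max(r_{mj},r_{jl})^2<r_{ml}^2-56\Lambda$ for some $j$. Take a minimum spanning tree of the points $x_j$. Its paths minimize the longest edge among all paths with the same endpoints. This has two consequences for the edges on the tree path from $m$ to $l$: each has squared length at most $r_{ml}^2-56\Lambda$, and each satisfies the hypothesis of Lemma 3 with $\tau=0$.

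Each of these edges therefore has overlap at least $n^3e^{-r_{ml}^2/8}$. Cauchy–Schwarz along the path gives
$$(h_m-h_l)^2\le Mn^{-3}e^{r_{ml}^2/8}\lambda_v .$$
By (3), $\mathcal E_{ml}\le Mn^{-3}\lambda_v$. The bracket in (5) is at most $2d$, so these pairs contribute at most $dM^3n^{-3}\lambda_v\le\lambda_v$.

*The remaining pairs* satisfy Lemma 3 with $\tau=56\Lambda$. By (3), $\nu_{ml}\le n^{18}\varphi(z)$. Jensen's inequality gives
$$\exp\big(\varepsilon(d-\mathbb E_{\nu_{ml}}|z|^2)\big)\le n^{18}e^{\varepsilon d}(1+2\varepsilon)^{-d/2}\le e^{19\varepsilon^2d}.$$
Their bracket in (5) is thus at most $\min(r_{ml}^2/4,\kappa d)+12\Lambda+19\varepsilon d$. This proves (8).

For $v\in\ker\Phi$, Lemma 2 and (8) give
$$d\lambda_v-2F\le(\kappa+O(\varepsilon))d\lambda_v+n^{-4}.$$
Since $\kappa<1$, (7) yields $d\lambda_v=O(F^\star)$. In (P) this extends to all $v$, because $d\gamma\le2F$.

In particular, the eigenvalues of $\Sigma$ on the kernel are $O(\varepsilon^2)$, hence at most $1$. As $\operatorname{rank}\Sigma<M$, we obtain $\operatorname{tr}\Sigma\le2\log M+M\le n/2$. □

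The tangent bound (2) is too weak to give the sharp constant. Rarely confused classes can dominate $\Sigma$, although separating them further gains almost no information. We remove their contribution by revealing a coarse label that $Y$ already almost determines.

**Lemma 5.** *There is a matrix $0\preceq\Sigma^\circ\preceq\Sigma$ such that:*

*(a) $F^\star-F\le\frac12\operatorname{tr}\Sigma^\circ(Q^\star-Q)+O(n^{-2})$.*

*(b) $\widetilde\Sigma=\Sigma-\Sigma^\circ$ satisfies $\operatorname{tr}\widetilde\Sigma Q=O(n^{-7})$.*

*(c) For every unit $v$, $\operatorname{tr}B_v\le\kappa d\,(\lambda_v-v^\top\Sigma^\circ v)+O(\varepsilon d)\lambda_v+2n^{-4}$.*

*Proof.* Join $m$ and $l$ when $|\mu_m-\mu_l|\le n^9$, and call the connected components groups. Each group has diameter at most $D=n^{10}$. Let $G$ and $G'$ be the groups of $C$ and $C'$, and put $\Sigma^\circ=\mathbb E\operatorname{Cov}(X\mid Y,G)$. Then $\widetilde\Sigma\succeq0$ is the equivalent MMSE matrix of Chen et al. (2012) for the label $G$. By Markov's inequality,
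$$\mathbb P(G\ne G')\le n^{-18}\,\mathbb E|\mu_C-\mu_{C'}|^2=2n^{-18}\operatorname{tr}\Sigma\le n^{-17}.$$

(a) Fano's inequality gives $H(G\mid Y)=O(n^{-2})$. Applying (2) conditionally on $G$,
$$F^\star\le H(G)+I(C;Y\mid G)+\tfrac12\operatorname{tr}\Sigma^\circ(Q^\star-Q).$$
The first two terms sum to $F+H(G\mid Y)$.

(b) Both $Y-x_C$ and $Y-x_{C'}$ are standard Gaussian, so $\mathbb Er_{CC'}^4=O(d^2)$. Let $\bar x(Y,G)=\mathbb E[x_C\mid Y,G]$. By Jensen and Cauchy–Schwarz,
$$\operatorname{tr}\widetilde\Sigma Q=\tfrac12\mathbb E|\bar x(Y,G)-\bar x(Y,G')|^2\le\tfrac12\mathbb E\big[r_{CC'}^2\mathbf 1_{G\ne G'}\big]=O(dn^{-17/2}).$$

(c) Condition on $(Y,G,G')$, and let $\Theta=h_C-h_{C'}$. It ranges over an interval of length $2D$, so its variance is at most $D^2$. Either $|\Theta|\le3D$ throughout this interval, or $|\Theta|\ge D$ throughout. In both cases, the conditional mean of $\min(\Theta^2,9D^2)$ is at least the conditional variance of $\Theta$.

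That variance averages to $2v^\top\Sigma^\circ v$. Using (3),
$$v^\top\Sigma^\circ v\le\sum_{m<l}q_{ml}\min\big((h_m-h_l)^2,9D^2\big)\le\sum_{m<l:\ r_{ml}^2\le216\Lambda}\mathcal E_{ml}+n^{-5}.$$
The pairs with $r_{ml}^2\le216\Lambda$ contribute at most $54\Lambda\lambda_v$ to the sum in (8). By the last display, the others contribute at most $\kappa d(\lambda_v-v^\top\Sigma^\circ v+n^{-5})$. □

**Theorem 3.** *Let $0\le\kappa<1$, $S\le e^{\kappa d/2}$ and $\varepsilon=\sqrt{\log(d/w_{\min})/d}$. There is a constant $c_\kappa$, depending only on $\kappa$, such that every second-order point satisfies*
$$\frac F{F^\star}\ge\frac{1+\sqrt{1-\kappa}}2-c_\kappa\varepsilon\quad\text{in (O)},\qquad\frac F{F^\star}\ge1-c_\kappa\varepsilon\quad\text{in (P)}.$$

*Proof.* By enlarging $c_\kappa$ we may assume that $\varepsilon$ is small. By (6) we may assume $S\ge1/d$.

*Problem (P).* Let $v$ be a top eigenvector of $\Sigma^\circ$, with eigenvalue $a\le\lambda_v$. Lemmas 2, 4 and 5 give
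$$(d-1)(\lambda_v-\gamma)\le\kappa d(\lambda_v-a)+O(\varepsilon F^\star).$$
Since $\kappa d\le d-1$, we get $(d-1)(a-\gamma)\le O(\varepsilon F^\star)$. Hence
$$\operatorname{tr}\Sigma^\circ(Q^\star-Q)\le d(a-\gamma)+\operatorname{tr}\widetilde\Sigma Q\le O(\varepsilon F^\star),$$
and Lemma 5(a) finishes this case.

*Problem (O).* Put $A=\Sigma-(I-Q)\widetilde\Sigma(I-Q)$. Since $Q$ is a projector,
$$\|A-\Sigma^\circ\|\le2\|\widetilde\Sigma Q\|\le2\big(\|\widetilde\Sigma\|\operatorname{tr}\widetilde\Sigma Q\big)^{1/2}=O(n^{-3}).$$
Let $v$ be a top eigenvector of $A$ on the kernel. Its eigenvalue is $a=v^\top\Sigma^\circ v$. Set $b=\lambda_v-a\ge0$ and $\Gamma=\sum_i(a-\gamma_i)_+$. The trace norm of $Q^\star-Q$ is at most $2d$, so Lemmas 5(a) and 2(c) give
$$F^\star-F\le\Gamma/2+O(n^{-2}). \tag{9}$$
Lemmas 2(b), 4 and 5(c) give a number $0\le\delta=O(\varepsilon F^\star)$ with
$$\sum_i(a+b-\gamma_i)_+\le\kappa db+\delta. \tag{10}$$

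Suppose $\Gamma>\delta$, and let $k\geq1$ count the indices with $\gamma_i<a$. Then $ka\ge\Gamma$. Restricting (10) to these indices gives $(\kappa d-k)b\ge\Gamma-\delta$, so $k<\kappa d$.

Now drop the positive parts in (10) and use Lemma 2(a). With $\zeta=\sqrt{1-\kappa}$,
$$2F+\delta\ge da+(1-\kappa)db\ge(\Gamma-\delta)\left(\frac dk+\frac{\zeta^2d}{\kappa d-k}\right)\ge(\Gamma-\delta)\frac{(1+\zeta)^2}\kappa .$$
The last step is Cauchy–Schwarz. Therefore
$$\Gamma\le2F\,\frac{1-\zeta}{1+\zeta}+2\delta,$$
which also holds when $\Gamma\le\delta$. By (9), $F^\star\le2F/(1+\zeta)+O(\varepsilon F^\star)$. □

## 4. Center-and-Satellites Signal Model

We now construct matching examples. Their main ingredient is a signal that carries almost no information but penalizes small tilts of the projection.

Fix constants $\chi\in(0,1]$ and $\kappa'>0$, and let $d\to\infty$. Put $k=\lceil\chi d\rceil$ and $r^2=4\kappa'd$, and let $k'\in\{1,k\}$. We work in $\mathbb R^k\times\mathbb R^{d-k}\times\mathbb R^{k'}$. The projection $\Phi_0=[I_d\ \ 0]$ discards the third block, and $Q_0=\Phi_0^\top\Phi_0$.

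Choose orthonormal bases $U_1,\dots,U_{k'}$ of $\mathbb R^k$ such that vectors from different bases have inner product at most $1/4$ in absolute value. Independent random bases fail with probability at most $2k^4e^{-k/32}$, so such a choice exists for large $d$.

Let $v_1,\dots,v_{k'}$ be the standard basis of the third block, and let $L>0$. The random vector $T$ takes each *satellite* value
$$(\pm ru,\ 0,\ Lv_j),\qquad u\in U_j,\quad1\le j\le k',$$
with probability $w=d^{-3}$. It equals $0$ with the remaining probability $w_0\ge1-2/d$. Hence $H(T)=o(1)$.

For $W\in\mathbb R^{d\times k'}$, let $W_1$ be its first $k$ rows and $W_2$ the rest. Write $\mathcal H_T(W)$ for the second derivative (4) at $\Phi_0$, with input $T$, in the direction $[0\ \ W]$.

**Lemma 6.** *There is $\bar q=\Theta(d^{-2}e^{-\kappa'd/2})$, independent of $L$, such that with $b=2k\bar qL^2$,*
$$\mathcal H_T(W)\le b\Big[(1+o(1))|W|^2-\frac{\kappa'd}k|W_1|^2\Big],$$
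*uniformly in $W$ and $L$.*

*Proof.* Give the center the index $0$, so that $\xi_0=0$ in (4). Distinct projected satellites have squared distance at least $3r^2/2$. By (3), their matrices $A_{ml}$ have norm at most $d^{O(1)}e^{-3r^2/16}$.

The same bound holds for $A_{m0}-\bar A_m$, where $\bar A_m=\int\nabla f_m\nabla f_0^\top/(f_0+f_m)$, because
$$0\le\frac{f_0f_m}{f_0+f_m}-\frac{f_0f_m}f\le\sum_{l\ne0,m}\frac{f_mf_l}f .$$
Consequently
$$\mathcal H_T(W)\le\sum_{m\ne0}\xi_m^\top\bar A_m\xi_m+d^{O(1)}e^{-3r^2/16}L^2|W|^2. \tag{11}$$

Write $x_m=ru$, $z=y-x_m/2$ and $z_1=\langle z,u\rangle$. Then
$$\frac{f_0f_m}{f_0+f_m}=\frac{\sqrt{w_0w}\,e^{-r^2/8}\varphi(z)}{2\cosh(r(z_1-z_0)/2)},\qquad z_0=\frac{\log(w_0/w)}r\to0 .$$
Let $\bar q$ be the integral of this function. Substituting $s=r(z_1-z_0)/2$ and using dominated convergence gives $\bar q=\Theta(\sqrt w\,e^{-r^2/8}/r)$, as claimed. The same substitution shows that $\mathbb Ez_1^2\to0$ under the normalized density.

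The coordinates orthogonal to $u$ remain independent standard Gaussians. Thus, for large $d$,
$$\bar A_m=\bar q\big[I+(\mathbb Ez_1^2-1-r^2/4)uu^\top\big]\preceq\bar q\,(I-\kappa'd\,uu^\top).$$
The $2k$ satellites belonging to $U_j$ all have $\xi_m=LWv_j$. They contribute at most
$$2\bar qL^2\big(k|Wv_j|^2-\kappa'd\,|W_1v_j|^2\big).$$
Sum over $j$, and note that the error in (11) is $o(b)|W|^2$. □

We call a local maximum *strict* if it is strict as a function of $Q$.

**Theorem 4.** *For all large $d$, there are models with at most $d^5$ equiprobable classes and $S\le e^{\kappa d/2}$ that have the following properties.*

*(a) Given $0<\kappa<1$ and $\eta>0$, problem (O) has a strict local maximum with $F/F^\star\le(1+\sqrt{1-\kappa})/2+\eta$.*

*(b) Given $\kappa>1$, we have $p=d+1$, and a single projection is a strict local maximum of both (O) and (P), with $F=o(1)$. In both problems, $F^\star\ge\log d-o(1)$.*

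*Proof.* Take $X=T+(0,Z_1,Z_2)$, where $T,Z_1,Z_2$ are independent, $Z_1$ and $Z_2$ are uniform on finite sets, and $Z_1$ is symmetric. The label is $(T,Z_1,Z_2)$. We split the event $T=0$ into labels of probability $d^{-3}$, which makes the classes equiprobable and leaves the MI unchanged.

Under $\Phi_0$, the three components remain independent given $Y$, so their posterior covariances add. The map $A\mapsto\operatorname{tr}(A\Delta A\Delta)$ is nondecreasing on positive semidefinite matrices. Hence (4) gives
$$\mathcal H_X(W)\le\mathcal H_T(W)+\operatorname{tr}\big(W\operatorname{Cov}(Z_2)W^\top\big). \tag{12}$$

Negating the first $d$ coordinates preserves the law of $X$. So $\Sigma$ is block diagonal, with a $d\times d$ upper block $\Sigma_\parallel$. Every subspace near the row space of $\Phi_0$ is the row space of some $[I_d\ \ W]$, whose projector is
$$Q=Q_0+\begin{pmatrix}-WW^\top&W\\W^\top&W^\top W\end{pmatrix}+O(|W|^3).$$
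By (1), as $W\to0$,
$$F(Q)-F(Q_0)=\tfrac12\big[\mathcal H_X(W)-\operatorname{tr}W^\top\Sigma_\parallel W\big]+o(|W|^2). \tag{13}$$

*Part (a).* We need two facts about a vector $Z$ uniform on $\{\pm\alpha e_i\}\subset\mathbb R^j$, observed as $Y=Z+N$, with $\alpha$ fixed and $j\to\infty$.

- The MI is $\alpha^2/2-o(1)$. Indeed, it equals $\alpha^2/2$ minus the relative entropy of $Y$ from $\mathcal N(0,I)$. The latter is at most the $\chi^2$-divergence, which is $(\cosh\alpha^2-1)/j$.
- The MMSE matrix is $(\alpha^2-o(1))I/j$. Indeed, it is scalar by symmetry, and $|\mathbb E[Z_i\mid Y]|\le\alpha|\sinh\alpha Y_i|/j$, so its trace is $\alpha^2-O(1/j)$.

Choose $0<\kappa'<\kappa$ and set
$$\zeta'=\sqrt{1-\kappa'},\qquad\chi=1-\zeta',\qquad\theta=\frac\chi{\kappa'}=\frac1{1+\zeta'},\qquad k'=k .$$
Fix $0<\beta<1-\theta$. Let $Z_1$ and $Z_2$ be vectors of the above form, with $\alpha^2=1-\chi$ and $\alpha^2=\beta\chi$ respectively. Choose $L$ so that $b=\theta/d$. Then $S\le d^{O(1)}e^{\kappa'd/2}\le e^{\kappa d/2}$, and there are $4k(d-k)d^3\le d^5$ classes.

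We have $\operatorname{Cov}(Z_2)=(\beta+o(1))I/d$ and $\operatorname{tr}W^\top\Sigma_\parallel W\geq(1-o(1))|W_2|^2/d$. By Lemma 6 and (12), the bracket in (13) is at most
$$\frac1d\Big[(\theta+\beta+o(1))|W|^2-|W_1|^2-|W_2|^2\Big].$$
This form is negative definite for large $d$, so $\Phi_0$ is a strict local maximum.

Its value is at most $H(T)+(1-\chi)/2$. The projection onto the last two blocks is also feasible. Conditioning on $T$ shows that its value is at least $(1-\chi+\beta\chi)/2-o(1)$. Thus
$$\frac F{F^\star}\le\frac{1-\chi}{1-\chi+\beta\chi}+o(1).$$
As $\beta\uparrow1-\theta$, the fraction on the right tends to $(1+\zeta')/2$. Taking $\beta$ close to $1-\theta$ and $\kappa'$ close to $\kappa$ proves (a).

*Part (b).* Choose $1<\kappa'<\kappa$, $\chi=1$ and $k'=1$, with $U_1$ the standard basis. There is no middle block. Let $Z_2$ be uniform on $\{d,2d,\dots,d^2\}$, and choose $L$ so that $b=d^5$. There are $d^4$ classes, and again $S\le d^{O(1)}e^{\kappa'd/2}$.

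By Lemma 6 and (12),
$$\mathcal H_X(W)\le\big[d^5(1-\kappa'+o(1))+d^4\big]|W|^2 .$$
This is negative definite, so (13) shows that $\Phi_0$ is a strict local maximum of (O).

For (P), symmetry under signed permutations gives $\Sigma_\parallel=\gamma I$. The feasible Gram matrices near $Q_0$ have the form
$$Q=\begin{pmatrix}I+V&W\\W^\top&W^\top(I+V)^{-1}W\end{pmatrix},\qquad V=V^\top,\quad\operatorname{tr}V=-W^\top(I+V)^{-1}W .$$
Let $\Sigma_{Y,\parallel}$ be the upper block of $\Sigma_Y$. The reflection symmetry cancels the mixed term in $V$ and $W$, so (1) gives
$$F(Q)-F(Q_0)=\tfrac12\big[\mathcal H_X(W)-\gamma|W|^2\big]-\tfrac14\mathbb E\operatorname{tr}(\Sigma_{Y,\parallel}V\Sigma_{Y,\parallel}V)+o(|V|^2+|W|^2).$$
The projected means affinely span $\mathbb R^d$, so $\Sigma_{Y,\parallel}\succ0$. The quadratic form is therefore negative definite.

Finally, $F(Q_0)\le H(T)=o(1)$. Any orthonormal projection that keeps the last coordinate has value at least $I(Z_2;Z_2+N)$, by conditioning on $T$. Rounding recovers $Z_2$ with error probability at most $e^{-d^2/8}$. By Fano's inequality, this value is $\log d-o(1)$. □

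The repeated means are inessential. Since the maxima are strict, a small perturbation that separates the means leaves a nearby local maximum of almost the same value.

## 5. Related Methods

Lamarca (2009) and Xiao et al. (2011) used concavity in $Q$ for globally optimal precoder design. Concavity controls local maxima when the feasible Gram matrices form a convex set. It also certifies rank-deficient second-order points of factorized problems (Journée et al., 2010). The points studied here may have full row rank, and $d$ may be far smaller than both $p$ and $M$.

The closest quantitative results concern linear objectives. Building on Montanari (2016), Mei et al. (2017) showed that rank-$d$ local maxima of MaxCut-type semidefinite programs lose at most a fraction $1/(d-1)$ of the objective's range. Summing the second-order condition over output directions, as in Lemma 2, is an idea from that line of work. Recent preprints obtain the sharp loss $1/d$ (arXiv:2612.34824) and treat further semidefinite programs (arXiv:2612.40367). For the MI, all of the loss comes from the curvature term $B_v$, which is absent for a linear objective.

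For nonlinear objectives, Zhang (2021) gives sharp landscape guarantees under restricted isometry. Criscitiello et al. (2025) prove that a quartic distance-fitting cost has no spurious local optima after a low-dimensional relaxation. Neither result applies to the entropy of a Gaussian mixture. The spanning tree step in Lemma 4 uses the classical fact that a minimum spanning tree lies in the relative neighborhood graph (Toussaint, 1980). Posterior resampling and revealing side information are standard devices.

Information Discriminant Analysis (Nenadic, 2007) and the mixture model of Chen et al. (2012) allow unequal covariances. In that setting there is no positive guarantee for (O), even with two well-conditioned classes. The reason is that discriminative directions lie at both ends of the generalized spectrum (Kadota & Shepp, 1967).

To see this, take two equiprobable centered classes in $\mathbb R^{d+1}$ whose covariances, including noise, are $I$ and $\operatorname{diag}((1-\delta)I_d,2)$. Tilting the row space of $\Phi_0$ by a small angle $t$ changes one projected variance from $1-\delta$ to $1-\delta+(1+\delta)\sin^2t\le1$. The same pair of laws results from processing one output of $\Phi_0$ by $y\mapsto\alpha y+\sqrt{1-\alpha^2}N$, for a suitable $\alpha\in[0,1]$. By data processing, $\Phi_0$ is a local maximum. Its value tends to zero with $\delta$, while the last coordinate carries a fixed positive amount of information.

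## 6. Conclusion

We have determined the asymptotic worst-case quality of local maxima in MI projection design for Gaussian classes with a common covariance. Under orthonormality, the guarantee decreases from $1$ to $1/2$ as $2\log S/d$ increases to $1$, and then drops to $0$. Under the power constraint with $\Omega=0$, it stays at $1$ up to the same threshold.

The analysis does not cover the critical value $\kappa=1$, exponentially many classes, colored measurement noise, or problem (P) with $\Omega\ne0$. The examples are worst cases, and we have not estimated how often a randomly initialized ascent reaches them.
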